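# Three labels per state: single-shot training of quantum models on unknown inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum linear regression models predict properties of an input state by weighting the outcomes of a fixed, uncalibrated measurement. Online Training was recently shown to learn these weights from one shot per training state. However, it reads the full density matrix of each state, whereas least squares reads only a label. Here we determine how many labels, that is, expectation values, single-shot training needs. For Haar-random training states the answer is three, in every dimension $d$ and for every nontrivial target. With two labels, every training method fails on almost every measurement. We then compute the price of knowing only $m$ labels. For the best choice of $m=d^\gamma$ Pauli labels, with $\gamma<1$ and $2/\gamma$ not an integer, the error coefficient is multiplied by $\Theta\big(d\,(d/m)^{\lceil 2/\gamma\rceil}\big)$. Its exponent thus jumps at each of the values $m=d,\ d^{2/3},\ d^{1/2},\dots$. Finally, we construct labels that avoid the first jumps, with an overhead of only $O(d)$ from $O(\sqrt d)$ labels.

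## I. Introduction

In quantum linear regression (QLR), and in quantum extreme learning machines in particular, a fixed device measures the input and only a linear readout is trained [1]. The appeal of this approach is that labeled examples replace a model of the device. Shot noise complicates the picture: at a fixed number of shots per state, the error of least-squares training saturates however many examples are supplied [2].

Romancino *et al.* [3] removed this floor with Online Training (OT), whose error decreases as the inverse number of examples even when each state is measured once. They also identified OT as an instrumental-variable estimator, with the training states as instruments. This points to a second resource. Least squares needs one number per state, while OT needs a complete classical description, as does standard detector tomography [4]. If each state were measured twice, the second shot could serve as the instrument [5]. With one shot, the instrument must come from what is known about the state. How much must be known?

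We answer this question for the Haar-random training states of Ref. [3], when each state comes with $m$ expectation values. Although a pure state has $2d-2$ real parameters, three labels suffice in every dimension, and two never do. We then show that a single number, computed from the labels alone, controls the best achievable error coefficient. Our main quantitative result gives matching upper and lower bounds on this number for Pauli labels. It describes the regime below the compressed-sensing threshold [6], where the labels are too few to determine the state.

Several ingredients are borrowed. Instruments built from higher moments [7], identification through conditional expectations [8], and conditional means as instruments [9] are classical ideas. The operator space that decides trainability is the span of Weyl-ordered products. Schwonnek and Werner studied it for generalized Wigner distributions and observed that two observables never fill it [10]. The three components of a spin do fill it [11], and hence so do generic triples. Our algebraic contribution is that one of the three observables can be prescribed arbitrarily, even as a rank-one projector. The connection with training and the laws for the overhead are, to our knowledge, new.

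Section II sets up the problem, and Sec. III presents the three-label threshold and the error coefficient. Section IV treats the dependence on $d$, and Sec. V concludes. The proofs are in the Supplemental Material.

## II. Quantum linear regression from labels

We first describe the training records (Sec. II A), and then the objects that summarize what they reveal about a state (Sec. II B).

### A. Single-shot records

*General setup —* The device is an unknown POVM $\boldsymbol\mu=\{\mu_a\}_{a=1}^{n_{\rm out}}$ on $\mathbb C^d$, with $d\ge2$ and $n_{\rm out}\ge d^2$. It is informationally complete (IC) if its effects span the Hermitian operators. We write $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$, with norm $\|\cdot\|_F$, and $\|\cdot\|$ for the operator norm. The vector $\boldsymbol v_A\in\mathbb R^{d^2}$ holds the coordinates of a Hermitian $A$ in an orthonormal basis, and $M_\mu$ has columns $\boldsymbol v_{\mu_a}$.

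The target is an observable $\mathcal O$ with traceless part $\mathcal O^\circ\neq0$. A readout $\boldsymbol w$ implements $\mathcal O_{\boldsymbol w}=\sum_aw_a\mu_a$. Its error on Haar-random pure test states $\sigma$ is

$$
\operatorname{MSE}(\boldsymbol w)=\mathbb E_\sigma\langle\mathcal O_{\boldsymbol w}-\mathcal O,\sigma\rangle^2
=\frac{\|\mathcal O_{\boldsymbol w}-\mathcal O\|_F^2+[\operatorname{Tr}(\mathcal O_{\boldsymbol w}-\mathcal O)]^2}{d(d+1)} .\tag{1}
$$

For an IC POVM, the ideal readout $\boldsymbol w_{\rm ex}=M_\mu^+\boldsymbol v_{\mathcal O}$ has zero error.

*Training labels —* Fix observables $\mathcal O_1=\mathcal O,\mathcal O_2,\dots,\mathcal O_m$. The $n$ training states $\rho_i$ are independent Haar-random pure states, and each is measured once. The learner receives only the outcome $b_i$ and the exact labels

$$
\boldsymbol y_i=\big(\langle\mathcal O_1,\rho_i\rangle,\dots,\langle\mathcal O_m,\rho_i\rangle\big).
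$$

A *method* is any sequence of measurable maps from $n$ such records to a readout $\widehat{\boldsymbol w}$. It may use the operators $\mathcal O_j$ and unlimited computation. It is *consistent* at $\boldsymbol\mu$ if $\operatorname{MSE}(\widehat{\boldsymbol w})\to0$ in probability.

### B. What the labels reveal

*Posterior states —* Let $\bar\rho=\mathbb E[\rho\mid\boldsymbol y]$. The Born rule is linear, so

$$
\Pr(b\mid\boldsymbol y)=\langle\mu_b,\bar\rho\rangle .\tag{2}
$$

A labeled unknown state thus acts as the known mixed state $\bar\rho$. On traceless Hermitian operators we define a symmetric map $T$, and from it the *overhead* $\kappa$, by

$$
\langle X,TX\rangle=d(d+1)\,\mathbb E\langle X,\bar\rho\rangle^2,
\qquad
\kappa=\frac{1+\operatorname{Tr}T^{-1}}{d^2}.\tag{3}
$$

We set $\kappa=\infty$ if $T$ is singular. For $\|X\|_F=1$, the number $\langle X,TX\rangle$ is the fraction of the variance of $\langle X,\rho\rangle$ explained by the labels. Hence $0\le T\le I$, adding labels can only increase $T$, and $\kappa=1$ when the labels determine the state.

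*Complete label sets —* Define the real spaces

$$
\mathcal S_r=\operatorname{span}\Big\{\Big(\sum_jt_j\mathcal O_j\Big)^k:\ \boldsymbol t\in\mathbb R^m,\ 0\le k\le r\Big\}.
$$

They are spanned by the fully symmetrized, or Weyl-ordered, products of at most $r$ label observables. Therefore

$$
\dim\mathcal S_r\le\binom{m+r}{r}.\tag{4}
$$

By the Cayley–Hamilton theorem they are all contained in $\mathcal S\equiv\mathcal S_{d-1}$. We call the labels *complete* if $\mathcal S$ contains every Hermitian operator.

## III. Training with three labels

We now determine when training is possible (Sec. III A), and how small its error can be (Sec. III B).

### A. The threshold in a nutshell

*Labels as their own instruments —* Let $\boldsymbol f(\boldsymbol y)$ list the monomials of degree at most $d-1$ in the labels. Consider the readout

$$
\widehat C=\frac1n\sum_i\boldsymbol f(\boldsymbol y_i)\boldsymbol e_{b_i}^T,\qquad
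\widehat{\boldsymbol c}=\frac1n\sum_i\boldsymbol f(\boldsymbol y_i)\,y_{i1},\qquad
\widehat{\boldsymbol w}=\big([\widehat C]_{d^2}\big)^+\widehat{\boldsymbol c},\tag{5}
$$

where $\boldsymbol e_b$ is a standard basis vector and $[\cdot]_{d^2}$ keeps the $d^2$ largest singular values. Both sums can be accumulated online. Neither the states nor the operators $\mathcal O_j$ appear in them.

**Theorem 1 (Three labels).**

1. *If the labels are complete, then $\kappa<\infty$, and the readout (5) has $\operatorname{MSE}=O(1/n)$ in probability for every IC POVM.*
2. *If the labels are not complete, every method is inconsistent at Lebesgue-almost every POVM.*
3. *No set of one or two labels is complete. For every target $\mathcal O$ and almost every Hermitian pair $(\mathcal O_2,\mathcal O_3)$, the three labels $(\mathcal O,\mathcal O_2,\mathcal O_3)$ are complete.*

The proof is in Appendix A.

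*Why two labels fail —* Two generic observables generate the full matrix algebra, already through words of length $O(\log d)$ [12]. Labels, however, are commuting numbers, and they give access only to symmetrized words. The commutator $i[\mathcal O_1,\mathcal O_2]$ is orthogonal to all of these, so the components of the effects along it leave no trace in the data. For a qubit, this is the fact that $\langle\sigma_x\rangle$ and $\langle\sigma_y\rangle$ say nothing about the sign of $\langle\sigma_z\rangle$.

### B. Error coefficient

*Definition —* To compare arbitrary methods we use the local worst-case coefficient

$$
V^\star=\inf_{\rm methods}\ \lim_{R\to\infty}\ \limsup_{n\to\infty}\ \sup_{\|M_{\mu'}-M_\mu\|_F\le R/\sqrt n}\ \mathbb E_{\mu'}\min\{R,\ n\operatorname{MSE}\}.\tag{6}
$$

The supremum over nearby POVMs excludes methods that merely guess $\boldsymbol\mu$. The truncation discards rare ill-conditioned samples.

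Let $V_{\rm ex}(\rho)$ be the single-shot variance of the ideal readout on a density matrix $\rho$, and set

$$
V_+=\max_\rho V_{\rm ex}(\rho),\qquad
V_-=\|\mathcal O^\circ\|_F^4\Big/\sum_a\frac{\langle\mathcal O^\circ,\mu_a\rangle^2}{\lambda_{\min}(\mu_a)} .
$$

Neither constant depends on the auxiliary labels.

**Theorem 2 (Meaning of the overhead).** *For complete labels and an IC POVM with positive definite effects,*

$$
V_-\,(d^2\kappa-1)\le V^\star\le V_+\,d^2\kappa .\tag{7}
$$

*OT run on the posterior states $\bar\rho_i$ satisfies the upper bound.*

The proof is in Appendix B. With known states, the OT coefficient is $d^2\,\mathbb E_\rho V_{\rm ex}(\rho)$ [3]. Theorem 2 says that with labels the factor $d^2$ becomes $d^2\kappa$, and that no method avoids this.

*A benchmark —* Take $\mu_a=\frac{d}{2n_{\rm out}}(\Pi_a+I/d)$, where the projectors $\Pi_a$ form a 3-design. Then $V_+/V_-\le6$ in every dimension. For this measurement, $\kappa$ equals the ratio between the optimal coefficients with labels and with known states, up to universal constants.

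## IV. Dependence on the input dimension

Theorem 1 guarantees a finite overhead but says nothing about its size. We determine it for Pauli labels (Sec. IV A), and then show that differently structured labels do better (Sec. IV B).

### A. Balanced labels

*Balance —* We may assume that $I,\mathcal O_1,\dots,\mathcal O_m$ are linearly independent. Let $Q_0=I/\sqrt d,Q_1,\dots,Q_m$ be an orthonormal Hermitian basis of their span, and put

$$
\varepsilon=\Big\|\sum_{j=0}^mQ_j^2\Big\|\ \ge\ \frac{m+1}{d}.\tag{8}
$$

A family of label sets is *balanced* if $\varepsilon=O(m/d)$. Equality holds in Eq. (8) for every set of Pauli strings, and for the three components of a spin.

**Theorem 3 (Overhead law).** *Fix an integer $k\ge3$ and $2/k<\gamma<2/(k-1)$. Let $m=\lfloor d^\gamma\rfloor$ and $d\to\infty$. Every balanced family of $m$ labels has $\kappa=\Omega\big(d(d/m)^k\big)$. If $d$ is a power of two, there are $m$ Pauli strings, one of which may be prescribed, with*

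$$
\kappa=\Theta\Big(d\,\Big(\frac dm\Big)^{k}\Big).\tag{9}
$$

*Moreover, for every balanced family of $d^{o(1)}$ labels, $\kappa$ grows faster than any power of $d$.*

The lower bounds are proved in Appendix C, and the upper bound in Appendix D.

*A sequence of thresholds —* Suitable sets of $O(d\log^6d)$ Pauli expectation values determine every pure state [6], and so give $\kappa=1$. Together with Theorem 3, this yields the optimal Pauli overheads below.

| Labels $m=d^\gamma$ | Overhead $\kappa$ |
|---|---|
| $1<\gamma<2$ | $1$ |
| $2/3<\gamma<1$ | $\Theta(d^{4-3\gamma})$ |
| $1/2<\gamma<2/3$ | $\Theta(d^{5-4\gamma})$ |
| $2/5<\gamma<1/2$ | $\Theta(d^{6-5\gamma})$ |

The exponent jumps by $1$ at $\gamma=1$, and by $1-2/k$ at $\gamma=2/k$ for each $k\ge3$. The compressed-sensing threshold is thus the first of infinitely many.

*Origin of the jumps —* The integer $k$ is the first degree at which products of labels are numerous enough to span $d^2$ directions. A typical Pauli string is then a product of $k$ labels in about $m^k/d^2$ ways. Each way explains a fraction of order $d^{1-k}$ of its variance, which suggests Eq. (9). The main work is to show that no other function of the exact labels, however irregular, predicts substantially more.

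### B. Engineered labels

*An internal reference —* Let $d=d_1d_2$, and write the training state as $|\psi\rangle=\sum_{j=1}^{d_2}|\psi_j\rangle\otimes|j\rangle$ with $|\psi_j\rangle\in\mathbb C^{d_1}$. Take as labels the real and imaginary parts of

$$
\langle a|\psi_1\rangle\langle\psi_1|1\rangle\quad(1\le a\le d_1),
\qquad
\langle\psi_1|\psi_j\rangle\quad(2\le j\le d_2).\tag{10}
$$

These are $2d_1+2d_2-3$ expectation values. The first group fixes the block $|\psi_1\rangle$ up to a phase. The second uses that block as a random reference for all the others.

**Theorem 4 (Unbalanced labels).** *Every label set containing (10) has $\kappa\le d_1(d_1+1)$. On the other hand, if $\boldsymbol y$ is replaced by any record of the state with at most $n_{\rm bit}$ bits, then $\kappa\ge d^2/[11(1+n_{\rm bit})^2]$.*

The proof is in Appendix E. For qubit systems and $m=d^\gamma$ with $1/2<\gamma<1$, taking $d_2$ to be a power of two between $m/8$ and $m/4$ gives $\kappa=O(d^2/m^2)$. No $m$ numbers stored with $O(\log d)$ bits each can improve this scaling by more than a factor $O(\log^2d)$. Just above $\gamma=1/2$ the overhead is close to $d$, against $d^3$ for the best Pauli labels.

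## V. Conclusions

Single-shot training does not require knowing the training states. Three expectation values per Haar-random state remove the finite-shot floor, through an online regression that uses only labels, outcomes, and the value of $d$. Two are not enough for any method. The missing information is paid for in examples, and for Pauli labels we determined this price up to constants, away from the thresholds.

Our quantitative results concern the leading coefficient, with $n\to\infty$ taken before $d\to\infty$. We have not determined the sample size at which it becomes accurate. The impossibility result concerns almost every POVM, and so does not exclude methods that exploit a promise such as rank-one effects. Finally, the superpolynomial lower bound assumes balance, and Theorem 4 shows that this assumption matters at larger $m$. Whether a bounded number of exact, unbalanced labels can achieve polynomial overhead remains open.

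---

# Supplemental Material

Throughout, $g\in\mathbb C^d$ is a standard complex Gaussian vector, with $\mathbb E\,gg^\dagger=I$. The state $\rho=gg^\dagger/|g|^2$ is Haar distributed and independent of $|g|$.

The Gaussian labels $Y_j=g^\dagger Q_jg$, $0\le j\le m$, carry the same information as $(|g|,\boldsymbol y)$. Hence $\mathbb E[g^\dagger Xg\mid Y]=|g|^2\langle X,\bar\rho\rangle$. Since $\mathbb E|g|^4=d(d+1)$, every traceless Hermitian $X$ satisfies

$$
\langle X,TX\rangle=\mathbb E\big(\mathbb E[g^\dagger Xg\mid Y]\big)^2
=\sup_{\mathbb Ef(Y)^2\le1}\big(\mathbb E[g^\dagger Xg\,f(Y)]\big)^2 .\tag{S1}
$$

By density, $f$ may be taken real, smooth, and compactly supported.

## Appendix A: The three-label threshold

We first identify the directions that the labels cannot predict. We then prove the three parts of Theorem 1.

### 1. Invisible directions

**Lemma A1.** *A Hermitian $X$ is orthogonal to $\mathcal S_r$ if and only if $\mathbb E[\langle X,\rho\rangle p(\boldsymbol y)]=0$ for all polynomials $p$ of degree at most $r$. In particular, $X\perp\mathcal S$ if and only if $\langle X,\bar\rho\rangle=0$ almost surely.*

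*Proof.* Let $H=\sum_jt_j\mathcal O_j$. For small $s$, a Gaussian integral gives

$$
\mathbb E\big[g^\dagger Xg\;e^{s\,g^\dagger Hg}\big]=\frac{\operatorname{Tr}[X(I-sH)^{-1}]}{\det(I-sH)} .
$$

Expand $\det(I-sH)^{-1}=\sum_lh_ls^l$, where $h_0=1$. Comparing coefficients of $s^k$,

$$
\mathbb E\big[\langle X,\rho\rangle(\boldsymbol t\cdot\boldsymbol y)^k\big]=\frac{k!}{d(d+1)\cdots(d+k)}\sum_{l=0}^kh_{k-l}\operatorname{Tr}(XH^l).
$$

This system is triangular with nonzero diagonal. The left sides therefore vanish for all $k\le r$ exactly when $\operatorname{Tr}(XH^k)=0$ for all $k\le r$. The powers $(\boldsymbol t\cdot\boldsymbol y)^k$ with $k\le r$ span the polynomials of degree at most $r$, which proves the first claim. The second follows because $\boldsymbol y$ is bounded, so polynomials are dense among its square-integrable functions. ∎

### 2. Complete labels

Lemma A1 gives $T>0$. It also shows that $B=\mathbb E[\boldsymbol f(\boldsymbol y)\boldsymbol v_\rho^T]$ has full column rank $d^2$. The means of the accumulators in Eq. (5) are $C=BM_\mu$ and $\boldsymbol c=B\boldsymbol v_{\mathcal O}$. As $M_\mu$ has full row rank, $C$ has rank $d^2$, and

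$$
C^+\boldsymbol c=M_\mu^+B^+B\boldsymbol v_{\mathcal O}=\boldsymbol w_{\rm ex}.
$$

The truncated pseudo-inverse is smooth near a matrix of rank $d^2$. The accumulators are averages of bounded independent terms. Hence $\widehat{\boldsymbol w}-\boldsymbol w_{\rm ex}=O(n^{-1/2})$ in probability, proving part 1.

### 3. Incomplete labels

Take $0\ne X\perp\mathcal S$, and let $\mathcal N=\{\boldsymbol h\in\mathbb R^{n_{\rm out}}:\sum_ah_a=0\}$. By Eq. (2) and Lemma A1, all POVMs of the form $\{\mu_a+h_aX\}$ with $\boldsymbol h\in\mathcal N$ produce the same distribution of records. On such a POVM, a readout implements $\mathcal O_{\boldsymbol w}+(\boldsymbol h\cdot\boldsymbol w)X$.

The set of POVMs at which a method is consistent is Borel. Suppose it has positive measure in the affine space $\sum_a\mu_a=I$. By Fubini's theorem, it contains some $\boldsymbol\mu$ together with $\{\mu_a+h_aX\}$ for a positive-measure set of $\boldsymbol h\in\mathcal N$.

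For each of these $\boldsymbol h$, consistency at both POVMs forces $\boldsymbol h\cdot\widehat{\boldsymbol w}\to0$ in probability. These vectors span $\mathcal N$, so the distance of $\widehat{\boldsymbol w}$ from the constant vectors tends to zero. The traceless part of $\mathcal O_{\widehat{\boldsymbol w}}$ then tends to zero, contradicting $\mathcal O^\circ\ne0$. This proves part 2.

### 4. Two labels and three labels

For $m\le2$, Eq. (4) gives $\dim\mathcal S\le d(d+1)/2<d^2$.

For $m=3$ we work over $\mathbb C$. Call a triple of complex matrices complete if $X=0$ is the only complex matrix with $\operatorname{Tr}[X(\sum_jt_jA_j)^k]=0$ for all $\boldsymbol t$ and $k$. Only $k\le d-1$ matters. Completeness therefore says that a certain matrix, polynomial in the entries of the $A_j$, has rank $d^2$. It is an open condition, preserved by simultaneous similarity and by nonzero rescaling of each $A_j$.

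*An explicit triple —* With $|u\rangle=\sum_{j\ge2}|j\rangle$, let

$$
A_1=|u\rangle\langle1|,\qquad A_2=\sum_jj\,|j\rangle\langle j|,\qquad A_3=\sum_{j<d}|j\rangle\langle j+1| .
$$

Suppose $X$ annihilates all powers. Expanding at $x=\infty$ shows that the rational function $\operatorname{Tr}[X(x-\tau A_1-A_2-sA_3)^{-1}]$ vanishes identically. At $\tau=0$ the resolvent $R$ is upper triangular, with

$$
R_{ij}=\frac{s^{j-i}}{\prod_{l=i}^j(x-l)}\qquad(i\le j).
$$

The coefficient of $s^r$ in $\operatorname{Tr}(XR)$ is $\sum_iX_{i+r,i}/\prod_{l=i}^{i+r}(x-l)$. If $i$ were the smallest index with $X_{i+r,i}\ne0$, the pole at $x=i$ could not cancel. Hence $X$ is strictly upper triangular.

The derivative in $\tau$ at zero now gives

$$
0=\langle1|RXR|u\rangle=\sum_{i<j}\frac{s^{i-1}}{\prod_{l\le i}(x-l)}\,X_{ij}\Big(\frac1{x-j}+O(s)\Big).
$$

If $i$ were the first nonzero row of $X$, the coefficient of $s^{i-1}$ would give $\sum_{j>i}X_{ij}/(x-j)\equiv0$, which is impossible. So $X=0$, and the triple is complete.

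*An arbitrary target —* Both $A_1$ and $|d\rangle\langle1|$ are nilpotent of rank one, so they are similar. Thus $|d\rangle\langle1|$ belongs to a complete triple.

Since $\mathcal O$ is not scalar, some orthonormal basis has $\langle d|\mathcal O|1\rangle\ne0$. With $G=\operatorname{diag}(\lambda^{-1},\dots,\lambda^{-d})$,

$$
\lambda^{d-1}G\,\mathcal O\,G^{-1}\longrightarrow\langle d|\mathcal O|1\rangle\,|d\rangle\langle1|\qquad(\lambda\to0).
$$

By openness and invariance, $(\mathcal O,A_2',A_3')$ is complete for some complex $A_2',A_3'$. Some maximal minor is therefore a nonzero polynomial in the last two matrices.

Hermitian pairs form a real subspace whose complexification is the space of all pairs. The minor thus restricts to a nonzero polynomial on Hermitian pairs, and vanishes only on a null set. This proves part 3. ∎

## Appendix B: Bounds on the error coefficient

We prove the two inequalities of Theorem 2, and then evaluate the benchmark.

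### 1. Upper bound

We follow the linearization of Ref. [3]. Write $\boldsymbol v_i=\boldsymbol v_{\bar\rho_i}$ and $F=\mathbb E\,\boldsymbol v_i\boldsymbol v_i^T$, with empirical version $\widehat F$. Let $F_{\rm test}=\mathbb E\,\boldsymbol v_\sigma\boldsymbol v_\sigma^T$. Splitting off the identity direction and using $\mathbb E\bar\rho=I/d$,

$$
F=\frac1d\oplus\frac{T}{d(d+1)},\qquad F_{\rm test}=\frac1d\oplus\frac{I}{d(d+1)} .
$$

OT on the posterior states computes $\widehat M=\widehat F^{+}\frac1n\sum_i\boldsymbol v_i\boldsymbol e_{b_i}^T$ and $\widehat{\boldsymbol w}=\widehat M^+\boldsymbol v_{\mathcal O}$.

Consider any sequence of true POVMs $\boldsymbol\mu'\to\boldsymbol\mu$. By Eq. (2), $\widehat M\to M_\mu$ and $\widehat{\boldsymbol w}\to\boldsymbol w_{\rm ex}$ in probability. With probability tending to one, $\widehat F$ is invertible and $\widehat M\widehat{\boldsymbol w}=\boldsymbol v_{\mathcal O}$, so

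$$
\sqrt n\,(M_{\mu'}\widehat{\boldsymbol w}-\boldsymbol v_{\mathcal O})
=-\widehat F^{-1}\frac1{\sqrt n}\sum_i\boldsymbol v_i\big(\boldsymbol e_{b_i}-M_{\mu'}^T\boldsymbol v_i\big)^T\widehat{\boldsymbol w}.
$$

The matrices being summed are independent, bounded, and centered. The right side therefore converges in law to a centered Gaussian with covariance

$$
F^{-1}\,\mathbb E\big[V_{\rm ex}(\bar\rho_i)\boldsymbol v_i\boldsymbol v_i^T\big]F^{-1}\le V_+F^{-1}.
$$

Hence $V^\star\le V_+\operatorname{Tr}(F_{\rm test}F^{-1})=V_+d^2\kappa$.

### 2. Lower bound

We use the local asymptotic minimax theorem [13]. Consider a model that is differentiable in quadratic mean at $\theta=0$, with nonsingular Fisher information $\mathcal I$. For every differentiable $\phi$, every estimator $\widehat\phi$, and every nonnegative loss $\ell$ with convex symmetric sublevel sets,

$$
\sup_{\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal H}\mathbb E_{h/\sqrt n}\,\ell\big(\sqrt n[\widehat\phi-\phi(h/\sqrt n)]\big)\ge\mathbb E\,\ell(Z),
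\qquad Z\sim N(0,\dot\phi\,\mathcal I^{-1}\dot\phi^T).
$$

For a small traceless Hermitian $\theta$, define

$$
\Lambda_\theta(A)=A+\frac{\langle\mathcal O^\circ,A\rangle}{\|\mathcal O^\circ\|_F^2}\,\theta .
$$

Since $\Lambda_\theta(I)=I$ and $\mu_a>0$, the operators $\Lambda_\theta(\mu_a)$ form a POVM. On it, the observable error of a readout is $\Lambda_\theta(\mathcal O_{\widehat{\boldsymbol w}}-\phi(\theta))$. Here $\mathcal O_{\widehat{\boldsymbol w}}$ is computed with the unperturbed $\boldsymbol\mu$, and

$$
\phi(\theta)=\Lambda_\theta^{-1}(\mathcal O)=\mathcal O-\theta+O(\|\theta\|_F^2).
$$

Thus $\mathcal O_{\widehat{\boldsymbol w}}$ is an estimator of $\phi(\theta)$. Dropping the outer $\Lambda_\theta$ changes the MSE by a factor $1+O(\|\theta\|_F)$.

The outcome probabilities are affine in $\theta$ and bounded away from zero, so the model is differentiable in quadratic mean. Its information is

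$$
\langle\theta,\mathcal I\theta\rangle=\mathbb E\sum_a\frac{\langle\mathcal O^\circ,\mu_a\rangle^2\langle\theta,\bar\rho\rangle^2}{\|\mathcal O^\circ\|_F^4\,\langle\mu_a,\bar\rho\rangle}\le\frac{\langle\theta,T\theta\rangle}{d(d+1)V_-},
$$

and it is nonsingular because $T>0$. Apply the theorem to the quadratic form (1), truncated at a level that is then sent to infinity. This gives

$$
V^\star\ge\frac{\operatorname{Tr}\mathcal I^{-1}}{d(d+1)}\ge V_-\operatorname{Tr}T^{-1}=V_-(d^2\kappa-1).\qquad∎
$$

### 3. The 3-design benchmark

Here $\lambda_{\min}(\mu_a)=1/(2n_{\rm out})$, and the second Haar moment gives $V_-=2(1+1/d)\|\mathcal O^\circ\|_F^2$. The ideal weights are $\operatorname{Tr}\mathcal O/d+2(d+1)\langle\mathcal O^\circ,\Pi_a\rangle$. With $\rho'=(\rho+I/d)/2$, the third Haar moment gives, as in Ref. [14],

$$
V_{\rm ex}(\rho)\le\frac{4(d+1)}{d+2}\Big(\|\mathcal O^\circ\|_F^2+2\operatorname{Tr}[\rho'(\mathcal O^\circ)^2]\Big)\le12\|\mathcal O^\circ\|_F^2 .
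$$

Hence $V_+/V_-\le6$.

## Appendix C: Lower bound for balanced labels

**Proposition C1.** *Fix $k\ge1$ and $\eta>0$. There are $c,d_0>0$, depending only on $k$ and $\eta$, such that*

$$
d\ge d_0,\quad\varepsilon\le d^{-\eta},\quad\dim\mathcal S_{k-1}\le d^2/2\qquad\Longrightarrow\qquad\kappa\ge c\,d\,\varepsilon^{-k}.
$$

This implies both lower bounds of Theorem 3. For $m=\lfloor d^\gamma\rfloor$, take $\eta=(1-\gamma)/2$ and use $\dim\mathcal S_{k-1}\le(m+1)^{k-1}=o(d^2)$. For $m=d^{o(1)}$, take $\eta=1/2$ and any fixed $k$.

The proof expands Eq. (S1) in derivatives of $f$. It then removes them by Malliavin's integration by parts [15], with constants independent of $m$ and $d$. Below, $C$ denotes constants depending only on $k$, $\eta$, and the order of differentiation. A quantity is *negligible* if it is $O(d^{-p})$ for every $p$, uniformly in the labels.

### 1. Conditioning of the label map

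Let $\xi=\sqrt2(\operatorname{Re}g,\operatorname{Im}g)$, a standard Gaussian vector in $\mathbb R^{2d}$. Let $K_j$ be $2^{-1/2}$ times the real symmetric $2d\times2d$ matrix representing $Q_j$. Then

$$
\nabla Y_j=\sqrt2K_j\xi,\qquad\operatorname{Tr}(K_iK_j)=\delta_{ij},\qquad\sum_jK_j^2\le\varepsilon I.\tag{C1}
$$

Let $A=A(\xi)$ have columns $K_0\xi,\dots,K_m\xi$, and put $\Gamma=A^TA$, so that $\mathbb E\Gamma=I$. Let $\Delta(\xi)$ be the largest distance from $1$ of a singular value of $A$.

**Lemma C2.** *For large $d$, $\Pr(\Delta\ge1/4)\le e^{-1/(128\varepsilon)}$, which is negligible.*

*Proof.* A centered Gaussian $p\times q$ matrix $Z$ satisfies [16]

$$
\mathbb E\|Z\|^2\le C\log(p+q)\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}.\tag{C2}
$$

In particular $\mathbb E\|A\|^2\le C\log d$.

Let $\xi'$ be an independent copy of $\xi$, and put $Z=A(\xi)^TA(\xi')$. Jensen's inequality and the rotation to $(\xi\pm\xi')/\sqrt2$ give

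$$
\mathbb E\|\Gamma-I\|\le\mathbb E\|\Gamma(\xi)-\Gamma(\xi')\|\le2\,\mathbb E\|Z\| .
$$

At fixed $\xi$, the matrix $Z$ is Gaussian, with $\mathbb E_{\xi'}ZZ^T\le\varepsilon A^TA$ and $\mathbb E_{\xi'}Z^TZ=W^TW$. Here $W$ is defined by $W\boldsymbol t=(K_{\boldsymbol t}K_i\xi)_{i=0}^m$, where $K_{\boldsymbol t}=\sum_jt_jK_j$. It is itself Gaussian in $\xi$. For $\boldsymbol x=(x_i)_{i=0}^m$ with $x_i\in\mathbb R^{2d}$, Eq. (C1) gives

$$
\mathbb E|W\boldsymbol t|^2=\operatorname{Tr}\Big(K_{\boldsymbol t}^2\sum_iK_i^2\Big)\le\varepsilon|\boldsymbol t|^2,
$$

$$
\mathbb E|W^T\boldsymbol x|^2=\sum_j\Big|\sum_iK_iK_jx_i\Big|^2\le\varepsilon\sum_{i,j}|K_jx_i|^2\le\varepsilon^2|\boldsymbol x|^2 .
$$

Applying Eq. (C2) to $W$, and then conditionally to $Z$, yields $\mathbb E\|Z\|^2\le C\varepsilon\log^2d$. Since $\Delta\le\|\Gamma-I\|$, we get $\mathbb E\Delta\le1/8$ for large $d$.

Finally, $A$ is linear in $\xi$ and $\|A(\xi)\|_F\le\sqrt\varepsilon|\xi|$, so $\Delta$ is $\sqrt\varepsilon$-Lipschitz. Gaussian concentration, $\Pr(\Delta\ge\mathbb E\Delta+t)\le e^{-t^2/(2\varepsilon)}$, concludes the proof. ∎

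*A smooth cutoff —* Let $\Omega=\{\Delta\le1/2\}$. Since $K_0=I/\sqrt{2d}$, we have $|\xi|\le C\sqrt d$ on $\Omega$.

Convolve the indicator of $\{\Delta\le3/8\}$ with a product of smooth one-dimensional probability densities, rescaled to have support in $[-1/(8\sqrt{2d}),1/(8\sqrt{2d})]$. Since $\Delta$ is $1$-Lipschitz, the result $\chi$ is supported in $\Omega$ and equals $1$ on $\{\Delta\le1/4\}$. It takes values in $[0,1]$, and its partial derivatives of order $r$ are at most $Cd^{r/2}$ in modulus.

### 2. Removing derivatives

For an array $G$ of functions of $\xi$, put $\|G\|_{(r)}^2=\sum_{s\le r}\mathbb E|\nabla^sG|^2$. Here $|\cdot|^2$ sums squared moduli over all array and derivative indices. For $J\in\{0,\dots,m\}^l$, write $|J|=l$ and $\partial_J=\partial_{j_1}\cdots\partial_{j_l}$.

**Lemma C3.** *If $G=(G_J)_{|J|=l}$ is smooth and supported in $\Omega$, then every smooth $f$ satisfies*

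$$
\Big|\sum_{|J|=l}\mathbb E\big[G_J\,(\partial_Jf)(Y)\big]\Big|\le C\,\|G\|_{(l)}\,\big(\mathbb Ef(Y)^2\big)^{1/2}.
$$

*Proof.* We may take $G$ real. For a compactly supported smooth vector field $U$, let $\delta U=\xi\cdot U-\operatorname{div}U$. Integration by parts and differentiation give

$$
\mathbb E[U\cdot\nabla\Phi]=\mathbb E[\Phi\,\delta U],\qquad
\partial_\alpha\delta U=\delta(\partial_\alpha U)+U_\alpha .
$$

Together they imply

$$
\mathbb E(\delta U)^2=\mathbb E|U|^2+\mathbb E\sum_{\alpha,\beta}\partial_\alpha U_\beta\,\partial_\beta U_\alpha\le\|U\|_{(1)}^2 .
$$

Iterating the commutation rule then gives

$$
\|\delta U\|_{(r)}\le C\|U\|_{(r+1)}.\tag{C3}
$$

Next, for a matrix-valued function $M$, define pointwise

$$
[M]_r^2=\sup_{|\boldsymbol t|=1}\sum_{\alpha_1,\dots,\alpha_r}|(\partial_{\alpha_1}\cdots\partial_{\alpha_r}M)\boldsymbol t|^2 .
$$

The Leibniz rule gives $[MN]_r\le\sum_s\binom rs[M]_s[N]_{r-s}$. By Eq. (C1), $[A]_1=1$ and $[A^T]_1\le\sqrt\varepsilon\le1$, and higher derivatives of $A$ vanish. On $\Omega$ we also have $[A]_0\le3/2$ and $[\Gamma^{-1}]_0\le4$. Differentiating $\Gamma\Gamma^{-1}=I$ gives, for $r\ge1$,

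$$
[\Gamma^{-1}]_r\le4\sum_{s=1}^r\binom rs[\Gamma]_s[\Gamma^{-1}]_{r-s}.
$$

By induction,

$$
[A\Gamma^{-1}]_r\le C\quad\text{on }\Omega.\tag{C4}
$$

For a smooth $\varphi$, the chain rule gives $(\nabla\varphi)(Y)=2^{-1/2}\Gamma^{-1}A^T\nabla_\xi[\varphi(Y)]$ on $\Omega$. Hence any smooth $H=(H_j)_{j=0}^m$ supported in $\Omega$ satisfies

$$
\sum_j\mathbb E[H_j\,(\partial_j\varphi)(Y)]=\mathbb E[H'\varphi(Y)],\qquad H'=2^{-1/2}\,\delta(A\Gamma^{-1}H).
$$

The function $H'$ is again smooth and supported in $\Omega$. By Eqs. (C3) and (C4), $\|H'\|_{(r)}\le C\|H\|_{(r+1)}$.

Apply this to the last index of $G$, and sum the squared bounds over the other indices. After $l$ steps, the sum in the lemma equals $\mathbb E[\widetilde Gf(Y)]$ with $\|\widetilde G\|_{(0)}\le C\|G\|_{(l)}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 3. Expansion of the correlation

Let $X\perp\mathcal S_{k-1}$ be Hermitian with $\|X\|_F=1$. It is traceless because $I\in\mathcal S_0$. Let $f$ be as in Eq. (S1). By Hölder's inequality and Lemma C2, inserting $\chi$ into $\mathbb E[g^\dagger Xg\,f(Y)]$ changes it negligibly.

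For any complex matrix $Z$, let $D_Z=\sum_a(Zg)_a\,\partial/\partial g_a$. Complex Gaussian integration by parts gives

$$
\mathbb E[g^\dagger Zg\;\Phi]=\operatorname{Tr}Z\;\mathbb E\Phi+\mathbb E[D_Z\Phi],\qquad D_ZY_j=g^\dagger Q_jZg .
$$

Put $Q_J=Q_{j_l}\cdots Q_{j_1}$, $Z_J=Q_JX$, and $L=k+\lceil1/\eta\rceil$. Iterating $L$ times,

$$
\mathbb E[\chi\,g^\dagger Xg\,f]=\sum_{|J|<L}\mathbb E\big[(\chi\operatorname{Tr}Z_J+D_{Z_J}\chi)\,\partial_Jf\big]+\sum_{|J|=L}\mathbb E\big[\chi\,g^\dagger Z_Jg\;\partial_Jf\big].\tag{C5}
$$

We treat three groups of terms.

*Traces of order $l<k$.* The array $\partial_Jf$ is symmetric in its indices. The symmetrization of $\operatorname{Tr}Z_J$ is zero, because $(\sum_jt_jQ_j)^l\in\mathcal S_{k-1}$ for every $\boldsymbol t$. These terms vanish.

*Terms containing $D_{Z_J}\chi$.* Their coefficients are supported in $\Omega\cap\{\Delta\ge1/4\}$. There are polynomially many of them, and their derivatives up to order $L$ are polynomially bounded in $d$. By Lemmas C2 and C3, these terms are negligible.

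*The remaining terms.* They have coefficients $\chi G$, where $G_J=\operatorname{Tr}Z_J$ or $G_J=g^\dagger Z_Jg$. The same support argument gives $\|\chi G\|_{(l)}\le\|G\|_{(l)}$ up to a negligible error. Moreover, $\mathbb E|g^\dagger Zg|^2=|\operatorname{Tr}Z|^2+\|Z\|_F^2$. The gradient and Hessian of $g^\dagger Zg$ have mean square at most $C\|Z\|_F^2$, and higher derivatives vanish.

Lemma C3 and Eq. (S1) now give

$$
\langle X,TX\rangle\le C\sum_{k\le|J|\le L}|\operatorname{Tr}(Q_JX)|^2+C\sum_{|J|=L}\|Q_JX\|_F^2+\text{negligible}.\tag{C6}
$$

### 4. Summing over directions

For every matrix $Z$, Eq. (8) gives $\sum_j\|Q_jZ\|_F^2\le\varepsilon\|Z\|_F^2$. Hence

$$
\sum_{|J|=l}\|Q_J\|_F^2\le d\,\varepsilon^l,\qquad\sum_{|J|=L}\|Q_JX\|_F^2\le\varepsilon^L .
$$

Sum Eq. (C6) over an orthonormal basis $X_1,\dots,X_N$ of $\mathcal S_{k-1}^\perp$, where $N\ge d^2/2$. Bessel's inequality yields

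$$
\sum_{\alpha=1}^N\langle X_\alpha,TX_\alpha\rangle\le C(d\varepsilon^k+d^2\varepsilon^L)+\text{negligible}\le C\,d\,\varepsilon^k .
$$

The last step uses $d\varepsilon^{L-k}\le1$ and $\varepsilon\ge1/d$.

If $T$ is singular there is nothing to prove. Otherwise, two applications of the Cauchy–Schwarz inequality give

$$
\operatorname{Tr}T^{-1}\ge\sum_\alpha\frac1{\langle X_\alpha,TX_\alpha\rangle}\ge\frac{N^2}{Cd\varepsilon^k}.
$$

Dividing by $d^2$ proves Proposition C1. ∎

## Appendix D: Pauli labels attaining the bound

Let $d=2^q$, and identify Pauli strings with vectors of $\mathbb F_2^{2q}$. A *factorization* of a string $P\ne I$ is a set of $k$ mutually commuting strings, linearly independent over $\mathbb F_2$, whose product is $\pm P$. We first find a label set with many factorizations, and then turn them into a predictor. The constants $c,C>0$ depend only on $k$.

### 1. Choice of the labels

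Each $P\neq I$ has at least $c\,d^{2(k-1)}$ factorizations for large $d$. To see this, choose the $i$th factor, for $i<k$, to commute with $P$ and the earlier factors and to lie outside their span. This leaves $d^2/2^i-2^i$ choices, and the last factor is then determined.

Select each nonidentity string independently with probability $p=m/(2d^2)$. Let $N_P$ count the fully selected factorizations of $P$. Its mean is $\lambda\ge c\,m^k/d^2$, which grows as a positive power of $d$.

Janson's inequality [17] states that $\Pr(N_P\le\lambda/2)\le e^{-\lambda^2/(8\bar\Delta)}$. Here $\bar\Delta$ sums the probability of joint selection over ordered pairs of intersecting factorizations, including equal ones. At most $\binom krd^{2(k-r-1)}$ factorizations of $P$ share exactly $r<k$ strings with a given one. Therefore

$$
\bar\Delta\le\lambda\Big(1+C\sum_{r=1}^{k-1}p^{k-r}d^{2(k-r-1)}\Big)\le\lambda\Big(1+C\frac{m^{k-1}}{d^2}\Big)\le2\lambda
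$$

for large $d$. By a union bound, all $N_P$ exceed $c\,m^k/d^2$ with probability tending to one. By Markov's inequality, fewer than $m$ strings are selected with probability at least $1/2$. Fix a selection with both properties.

### 2. A polynomial predictor

Conjugation by a Pauli string preserves the Haar measure and changes the labels only by signs. Thus $T$ commutes with all these conjugations. Their joint eigenspaces are spanned by single Pauli strings, so $T$ is diagonal in the Pauli basis.

Fix $X=P/\sqrt d$. Order each selected factorization $J$ of $P$ arbitrarily, and write $P_{j_1}\cdots P_{j_k}=s_JP$ with $s_J=\pm1$. With $Y_j=g^\dagger P_jg/\sqrt d$, define

$$
f=\sum_Js_J\,Y_{j_1}\cdots Y_{j_k}.
$$

The identity $\log\mathbb E\,e^{g^\dagger Hg}=\sum_r\operatorname{Tr}(H^r)/r$ gives the joint cumulants of these variables. A cumulant of order $r$ is $d^{-r/2}$ times a sum of traces of products of the strings, over their $(r-1)!$ cyclic orders. It vanishes unless the strings sum to zero in $\mathbb F_2^{2q}$, and its modulus is at most $(r-1)!\,d^{1-r/2}$.

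No proper nonempty subset of $P,P_{j_1},\dots,P_{j_k}$ sums to zero, and all these strings commute. The moment–cumulant formula therefore gives

$$
\mathbb E[g^\dagger Xg\,f]=N_P\,k!\,d^{(1-k)/2}.
$$

For $\mathbb Ef^2$ we sum over pairs $J,J'$ and over partitions of their $2k$ positions. By linear independence, every block of a contributing partition meets both $J$ and $J'$. Such a partition has $b\le k$ blocks, and its product of cumulants has modulus at most $Cd^{b-k}$.

Given $J$ and the partition, each block determines one entry of $J'$ from its other entries. At most $m^{k-b}$ choices of $J'$ therefore contribute. Since $m\le d$,

$$
\mathbb Ef^2\le CN_P\sum_{b\le k}(m/d)^{k-b}\le CN_P .
$$

Equation (S1) now gives $\langle X,TX\rangle\ge cN_Pd^{1-k}\ge c\,m^k/d^{k+1}$ for every $P$. As $T$ is diagonal, $\kappa\le Cd^{k+1}/m^k$. Adding the prescribed string, and further strings up to a total of $m$, can only decrease $\kappa$. This completes the proof of Theorem 3. ∎

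## Appendix E: Engineered labels and finite records

We prove the two bounds of Theorem 4 in turn.

### 1. The labels (10)

Write $g=\sum_jg_j\otimes|j\rangle$, and set $u=g_1/|g_1|$ and $z_j=u^\dagger g_j$. The Gaussian labels determine $g_1g_1^\dagger$ almost surely, and hence also $uu^\dagger$ and $z$.

The variables $u,z_1,\dots,z_{d_2}$ are independent. The vector $u$ is Haar distributed, $z_1^2$ has mean and variance $d_1$, and the other $z_j$ are standard complex Gaussians. Averaging over the components of the $g_j$ orthogonal to $u$,

$$
\mathbb E[gg^\dagger\mid uu^\dagger,z]=uu^\dagger\otimes zz^\dagger+(I-uu^\dagger)\otimes(I-|1\rangle\langle1|).
$$

For traceless Hermitian $X$, put $H=(u^\dagger\otimes I)X(u\otimes I)$. Equation (S1) and the law of total variance give $\langle X,TX\rangle\ge\mathbb E_u\operatorname{Var}_z(z^\dagger Hz)$. Direct computation shows that

$$
\operatorname{Var}_z(z^\dagger Hz)=d_1H_{11}^2+2d_1\sum_{j\ge2}|H_{1j}|^2+\sum_{i,j\ge2}|H_{ij}|^2\ge\|H\|_F^2 .
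$$

Each $H_{ij}$ equals $u^\dagger X^{ij}u$ for a $d_1\times d_1$ block $X^{ij}$ of $X$, and

$$
\mathbb E|u^\dagger X^{ij}u|^2=\frac{|\operatorname{Tr}X^{ij}|^2+\|X^{ij}\|_F^2}{d_1(d_1+1)} .
$$

Hence $T\ge I/[d_1(d_1+1)]$, and $\kappa\le d_1(d_1+1)$.

### 2. Records of finite length

The argument adapts the quantization bound for subexponential scores of Ref. [18]. Let $X$ be traceless and Hermitian, with $\|X\|_F=1$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,

$$
\mathbb E\,e^{g^\dagger Xg/2}=\det(I-X/2)^{-1}\le e^{1/4}.
$$

Condition on a value of the record that has probability $p$. The record is independent of $|g|$, so Jensen's inequality gives $d\langle X,\bar\rho\rangle\le2\ln(e/p)$. Maximizing over $X$,

$$
\|\bar\rho-I/d\|_F\le\frac2d\ln\frac ep .
$$

The function $\ln^2$ is concave on $[e,\infty)$, and the mean of $1/p$ over records is at most $2^{n_{\rm bit}}$. Therefore

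$$
\operatorname{Tr}T=d(d+1)\,\mathbb E\|\bar\rho-I/d\|_F^2\le6(1+n_{\rm bit})^2 .
$$

Finally, $\operatorname{Tr}T^{-1}\ge(d^2-1)^2/\operatorname{Tr}T$ and $(d^2-1)^2\ge9d^4/16$. These give $\kappa\ge d^2/[11(1+n_{\rm bit})^2]$. ∎
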